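\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent\textit{proof.} }{\hfill$\blacksquare$\par\vspace{0.2cm}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
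\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}

\title{\LARGE \bf Maximal Invariant Sets for Avoiding a Convex Obstacle\\
under Multiple State and Input Constraints\\
and Application to Fixed-Wing UAV}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the maximal controlled invariant set of second-order nonlinear systems that must avoid one convex obstacle while their inputs and their states of relative degree one stay in boxes. Oh, Lee, and Kim obtained an invariant set for such systems from one smooth evading maneuver, with no bound on what it omits. We keep their assumptions on control authority, and assume that the dynamics grow at most linearly and that the position rate does not depend on the position. We first prove an exact formula for the maximal set. If the position rate is affine and the $m$ input channels are decoupled, we then show that a state can be kept safe if and only if one of $2^m$ explicit, obstacle-independent maneuvers keeps it safe. Fewer continuous maneuvers do not suffice in general. For coupled channels, the loss is bounded by an explicit factor in control authority. Finally, for a six-state fixed-wing UAV with symmetric turn limits and flight path angle bounded by $\bar\gamma$, explicit maneuvers protect every state that any controller could protect with a fraction $\cos^2\bar\gamma$ of the acceleration. In level flight, two maneuvers are exact.
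\end{abstract}

\section{Introduction}

A safety-critical controller confines a system to a controlled invariant subset of its safe set. Every state outside that subset is lost to the task, even if it could have been kept safe. A common way to obtain such a subset under input constraints is to fix an evading maneuver and keep the states from which the maneuver never violates a constraint \cite{squires,breeden,chen}. Oh, Lee, and Kim \cite{oh} carried this out for second-order systems with a position constraint, box constraints on the states of relative degree one, and input bounds. Their main theorem states that the resulting \textit{ultimate invariant set} can be rendered forward invariant. Their maneuver imitates a greedy law in order to make the set large, but its size is not estimated.

Later work has treated mixed state-input constraints \cite{gacsi}, generalized or optimized the maneuver \cite{vanwijk,chun}, and united the sets of several maneuvers \cite{ong}. These methods give inner approximations of the maximal controlled invariant set, or viability kernel \cite{aubin}, whose complement consists of the inevitable collision states \cite{fraichard}. Hamilton--Jacobi reachability \cite{mitchell} approximates the maximal set itself, but on a grid over the state space and for one obstacle at a time.

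Three lines of work are closest to ours. Exact safety tests by extremal inputs are known for order preserving systems that have a planar output or are parallel compositions of scalar-output subsystems \cite{hafner,ghaemi}. In \cite{trende}, a barrier function for the double integrator is optimized over the supporting hyperplanes of an obstacle. A trajectory that ends at rest is shown to be certified by one hyperplane if its convex hull misses that of the obstacle. In \cite{gao}, the line-of-sight cone is used to describe the constant accelerations that collide with a disk. We seek a test that is exact among all inputs, for every convex obstacle in any dimension, and that extends to a fixed-wing unmanned aerial vehicle (UAV).

Our main contribution is to strengthen the conclusion of \cite{oh} from invariance to maximality. We do this for one convex obstacle, dynamics of at most linear growth, and a position rate that does not depend on the position. The obstacle may be nonsmooth or unbounded, and the speed may be arbitrarily high. Theorem~\ref{thm.main} expresses the maximal set through a distance function that is independent of the obstacle. For an affine position rate and $m$ decoupled channels, it shows that $2^m$ explicit maneuvers attain the maximal set and that this number cannot be reduced in general. The velocities may change sign, and several channels may act on the same position coordinates. For coupled channels, the theorem bounds the loss.

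We then apply the result to the UAV model of \cite{oh} with symmetric turn limits. Explicit maneuvers are exact in level flight. In three dimensions they need at most $\sec^2\bar\gamma$ times the optimal evasion distance, where $\bar\gamma$ bounds the flight path angle. By contrast, the ultimate invariant set of this model omits recoverable states arbitrarily far from a spherical obstacle.

\section{Preliminaries}
\subsection{Notations}
We write $[N]=\{1,\dots,N\}$ and $a_+=\max\{a,0\}$. The Euclidean norm is $\|\cdot\|$ and the 1-norm is $\|\cdot\|_1$, while $\|\bu\|_R^2=\bu^\top R\bu$. The symbol $\be$ always denotes a unit vector. For a nonempty open set $\cO\subset\R^n$, let
\begin{equation}
\ell(\be):=\inf_{\bp\in\cO}\be^\top\bp\in[-\infty,\infty).
\end{equation}
Since $\cO$ is open, $\be^\top\bp>\ell(\be)$ for all $\bp\in\cO$.

\subsection{Safety and Set Invariance}
Consider a control-affine system $\dot\bx=F(\bx,\bu)$ with locally Lipschitz coefficients on an open set $\cX$ and a compact convex input set $\cU$. Let $\cS\subset\cD$ be closed sets contained in $\cX$. Throughout the paper, we assume
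\begin{equation}\label{eq.growth}
\|F(\bx,\bu)\|\le C(1+\|\bx\|)\quad\text{on }\cD\times\cU
\end{equation}
for some constant $C$, which rules out finite escape times.

\begin{definition}
A trajectory on $[0,\infty)$ with a measurable input in $\cU$ is \underline{admissible} if it stays in $\cD$, and \underline{safe} if it stays in $\cS$. The \underline{maximal invariant set} $\cS^*$ is the set of initial states of safe trajectories.
\end{definition}

\begin{definition}
A feedback $\cX\to\cU$ renders a set \underline{forward invariant} if, from each of its points, the closed loop has a Carath\'eodory solution on $[0,\infty)$ and no such solution leaves the set.
\end{definition}

Any subset of $\cS$ that can be rendered forward invariant lies in $\cS^*$. We use the following compactness theorem \cite[Ch.~3]{aubin}: every sequence of admissible trajectories with bounded initial states has a subsequence that converges locally uniformly to an admissible trajectory. In particular, $\cS^*$ is closed.

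The next lemma combines two known devices, nearest-point aiming and Krylov's selection argument as used in \cite{cardona}. We include the proof for completeness.

\begin{lemma}\label{lem.feedback}
Some feedback $\bu^\dagger:\cX\to\cU$, possibly discontinuous, renders $\cS^*$ forward invariant.
\end{lemma}
\begin{pf}
Assume $\cS^*\ne\emptyset$. For $\bx\in\cS^*$, let $\cA_0(\bx)$ be the compact set of safe trajectories from $\bx$. Enumerate the functionals $\int_0^\infty\exp(-qt)\arctan y_i(t)\,dt$, over positive integers $q$ and coordinates $i$, as $I_1,I_2,\dots$. Let $\cA_j(\bx)$ be the set of minimizers of $I_j$ on $\cA_{j-1}(\bx)$.

Splitting the integral at time $t$ shows by induction that, if $\by\in\cA_j(\bx)$, then $\by(t+\cdot)\in\cA_j(\by(t))$, and replacing this tail by any member of $\cA_j(\by(t))$ gives a member of $\cA_j(\bx)$. The functionals separate trajectories, by the substitution $z=\exp(-t)$ and the Weierstrass theorem. Hence the nested compact sets $\cA_j(\bx)$ intersect in one trajectory $\by_\bx$, and $\by_\bx(t+\cdot)=\by_{\by_\bx(t)}$.

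Since $F(\bx,\cU)$ is compact and convex, we can choose $\bu^\dagger(\bx)$ so that $F(\bx,\bu^\dagger(\bx))$ is a limit point of $(\by_\bx(t)-\bx)/t$ as $t\downarrow0$. Then each $\by_\bx$ satisfies the closed-loop equation wherever it is differentiable.

For $\bx\notin\cS^*$, choose a nearest point $\bar\bx\in\cS^*$ and set $\bu^\dagger(\bx)=\bu^\dagger(\bar\bx)$. As $\by_{\bar\bx}$ stays in $\cS^*$, we have $(\bx-\bar\bx)^\top F(\bar\bx,\bu^\dagger(\bar\bx))\le0$. Along any closed-loop solution, the squared distance $z$ to $\cS^*$ therefore satisfies $\dot z\le2Lz$ almost everywhere, with a local Lipschitz constant $L$. Thus $z(0)=0$ implies $z\equiv0$.
\end{pf}

The lemma gives no description of $\cS^*$. Obtaining one is the subject of this paper.

\section{Problem Formulation}
\subsection{Dynamical Model}
Following \cite{oh}, let $\bx=(\br,\bv)\in\R^n\times\R^m$ and
\begin{equation}\label{eq.system}
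\dot\br=f_\br(\bx),\qquad \dot v_i=f_i(\bx)+g_i(\bx)u_i,\quad i\in[m].
\end{equation}
The position $\br$ has relative degree two (RD2), and $\bv$ has relative degree one (RD1). For $\theta\in(0,1]$, the \textit{$\theta$-scaled system} is obtained by multiplying the right-hand side of each equation for $\dot v_i$ by $\theta$. Its maximal invariant set is denoted $\cS^*_\theta$, so that $\cS^*_1=\cS^*$.

\subsection{Constraints}
The input set is $\cU=\prod_i[u_i^{\min},u_i^{\max}]$. The RD1 constraints define
\begin{equation}
\cD:=\{\bx\mid v_i^{\min}\le v_i\le v_i^{\max},\ i\in[m]\},
\end{equation}
where the bounds are finite for $i\in[c]$ and equal to $\mp\infty$ for $i>c$. We allow $v_i^{\min}=v_i^{\max}$. A continuous RD2 constraint function $h_\br$ defines the obstacle $\cO:=\{\br\mid h_\br(\br)>0\}$ and the safe set
\begin{equation}
\cS:=\{\bx\in\cD\mid\br\notin\cO\}.
\end{equation}
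Our first assumption restates Assumptions 1 and 2 of \cite{oh}.

\begin{assumption}\label{ass.authority}
For all $i\in[m]$ and $\bx\in\cD$, we have $g_i(\bx)\ne0$, and the holding input $u_i^0(\bx):=-f_i(\bx)/g_i(\bx)$ lies in $(u_i^{\min},u_i^{\max})$.
\end{assumption}

In \cite{oh}, a $\mathcal C^1$ maneuver $\bu^*$ is designed, and $H_\br(\bx)$ is defined as the supremum of $h_\br$ along its trajectory from $\bx$.

\begin{theorem}\textup{\textbf{\cite[Theorem 3]{oh}}}\label{thm.source}
Let Assumption~\ref{ass.authority} hold, let the data be $\mathcal C^2$, and let $H_\br$ have a nonzero gradient on the boundary of its 0-sublevel set. Then the ultimate invariant set $\cS_u:=\{\bx\in\cD\mid H_\br(\bx)\le0\}$ can be rendered forward invariant with inputs in $\cU$.
\end{theorem}

Thus $\cS_u\subset\cS^*$. To identify $\cS^*$, we add one assumption.

\begin{assumption}\label{ass.convex}
The obstacle $\cO$ is nonempty and convex, and $f_\br$ depends only on $\bv$.
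\end{assumption}

The UAV problem of \cite{oh} satisfies Assumption~\ref{ass.convex}. The functions $f_i$ and $g_i$ may still depend on the whole state. An obstacle that translates at constant velocity is covered by appending time to $\br$. Remark~\ref{rem.needed} shows that neither convexity nor the condition on $f_\br$ can be dropped.

\begin{problem}
Under Assumptions~\ref{ass.authority} and~\ref{ass.convex}, describe $\cS^*$ exactly, find evading maneuvers that attain it or miss it by a bounded amount, and design a recursively feasible controller from them.
\end{problem}

\section{Safety-Critical Controller Design}
We first explain why one maneuver is not enough and introduce a family of maneuvers. We then characterize the maximal invariant set and use it in a one-step model predictive controller (MPC). Assumption~\ref{ass.authority} is in force throughout.

\subsection{Issues in Nominal Evading Maneuver Design}\label{sec.issues}
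Let $d_i=g_i\,\partial\dot h_\br/\partial v_i$. Under the maneuver $\bu^*$ of \cite{oh}, an unconstrained RD1 state moves at a rate proportional to $\tanh(k_id_i)$, with a gain $k_i$. A constrained one is driven toward a state-dependent value, which is the midpoint of its interval when $d_i=0$. Two issues arise.

\smallskip
\noindent\textbf{I1.} The choice of a side on which to pass an obstacle is discrete. A continuous maneuver must interpolate between the choices, and it gives up authority where it does so.

\smallskip
\noindent\textbf{I2.} In a head-on approach, the quantities $d_i$ of the steering channels can vanish. The maneuver may then fail to steer, however much room is available.

\smallskip
Theorem~\ref{thm.main}(c) and Proposition~\ref{prop.gap} make these issues precise. We address both by fixing the target value at the start of the maneuver and allowing several targets.

\subsection{Nominal Evading Maneuver Design}
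Each $g_i$ has constant sign on the connected set $\cD$. Let $u_i^+$ and $u_i^-$ be the endpoints of $[u_i^{\min},u_i^{\max}]$ that maximize and minimize $\dot v_i$. The available rates
\begin{equation}
a_i^\pm(\bx):=\pm\big(f_i(\bx)+g_i(\bx)u_i^\pm\big)
\end{equation}
are positive and locally Lipschitz on $\cD$. A \textit{target} is a vector $\bw$ with $v_i^{\min}\le w_i\le v_i^{\max}$, where $w_i=\pm\infty$ is allowed for $i>c$. Its maneuver is
\begin{equation}\label{eq.maneuver}
u_i^\bw(\bx):=\begin{cases}
u_i^+ & \text{if } v_i<w_i,\\
u_i^0(\bx) & \text{if } v_i=w_i,\\
u_i^- & \text{if } v_i>w_i.
\end{cases}
\end{equation}

\begin{lemma}\label{lem.maneuver}
From each $\bx\in\cD$, the maneuver $\bu^\bw$ generates a unique trajectory $\bx^\bw=(\br^\bw,\bv^\bw)$, which is admissible. It renders the set
$\cS_\bw:=\{\bx\in\cD\mid\br^\bw(t)\notin\cO\ \forall t\ge0\}$
forward invariant.
\end{lemma}
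\begin{pf}
Each $v_i$ moves strictly monotonically toward $w_i$. It cannot leave $w_i$ after reaching it, because the rates on both sides point toward $w_i$. The trajectory thus stays in $\cD$ and consists of at most $m+1$ arcs of locally Lipschitz equations. It exists for all time by (\ref{eq.growth}). Invariance follows because a tail of $\bx^\bw$ is again a trajectory of $\bu^\bw$.
\end{pf}

For a set $\cW$ of targets, let $\cS_\cW:=\bigcup_{\bw\in\cW}\cS_\bw$. Then $\cS_\cW\subset\cS^*$. The \textit{vertex maneuvers}, of which there are at most $2^m$, have their targets in
\begin{equation}
\cW_0:=\textstyle\prod_{i=1}^m\{v_i^{\min},v_i^{\max}\}.
\end{equation}
They are suited to an affine position rate,
\begin{equation}\label{eq.affine}
f_\br=\bb_0+\textstyle\sum_{i=1}^m v_i\bb_i,\qquad \bb_i\in\R^n.
\end{equation}
We measure the coupling of the channels by a number $\theta\in(0,1]$ such that, for every $i$ and both signs,
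\begin{equation}\label{eq.theta}
\theta a_i^\pm(\bx')\le a_i^\pm(\bx)\quad\text{if }\bx,\bx'\in\cD,\ v_i=v_i'.
\end{equation}
We call the system \textit{decoupled} if (\ref{eq.affine}) holds and $f_i,g_i$ depend only on $v_i$. Then (\ref{eq.theta}) holds with $\theta=1$. Nonlinear drag and speed-dependent thrust are allowed in each channel.

\begin{lemma}\label{lem.dominance}
Let (\ref{eq.affine}) and (\ref{eq.theta}) hold. Given $\be$, set $w_i=v_i^{\max}$ if $\be^\top\bb_i<0$, and $w_i=v_i^{\min}$ otherwise. Then every admissible trajectory of the $\theta$-scaled system with the same initial state as $\bx^\bw$ satisfies $\be^\top\br^\bw(t)\le\be^\top\br(t)$ for all $t\ge0$.
\end{lemma}
\begin{pf}
Suppose that $w_i=v_i^{\max}$. We show $v_i\le v_i^\bw$, which is clear once $v_i^\bw$ has reached $w_i$. Let $\alpha(t,y)$ be the value of $a_i^+$ at $\bx^\bw(t)$ with the $i$th RD1 state replaced by $y$. Before $v_i^\bw$ reaches $w_i$, (\ref{eq.theta}) gives
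\[
\dot v_i^\bw=\alpha(t,v_i^\bw),\qquad
\dot v_i\le\theta a_i^+(\bx(t))\le\alpha(t,v_i).
\]
Since $\alpha$ is Lipschitz in $y$ on compact sets, Gronwall's inequality yields $(v_i-v_i^\bw)_+=0$. In the same way, $v_i\ge v_i^\bw$ if $w_i=v_i^{\min}$. Hence $(\be^\top\bb_i)(v_i^\bw-v_i)\le0$ for every $i$. Summing and integrating proves the claim.
\end{pf}

\subsection{Maximal Invariant Set}
Lemma~\ref{lem.dominance} concerns a half-space, whereas a safe trajectory may wind around the obstacle. The next lemma removes this difference. Its proof follows the trajectory until the velocity first leaves the collision cone of \cite{chakravarthy,fiorini}. Up to that time, separating hyperplanes can be lost but never gained.

\begin{lemma}\label{lem.separation}
Let $\cO$ be nonempty, open, and convex, and let $\br:[0,\infty)\to\R^n\setminus\cO$ be $\mathcal C^1$. There exist $\be$ and $\tau\in[0,\infty]$ such that $\be^\top\br(t)\le\ell(\be)$ for all finite $t\in[0,\tau]$, and $\be^\top\dot\br(\tau)\le0$ if $\tau<\infty$.
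\end{lemma}
\begin{pf}
First, suppose that the curve stays at distance at least $\delta>0$ from $\cO$. The set of times $t$ such that
\begin{equation}\label{eq.course}
\br(t)+\lambda\dot\br(t)\in\cO\quad\text{for some }\lambda>0
\end{equation}
is relatively open. Let $\tau$ be the first time outside this set, with $\tau=\infty$ if there is none. Define
\[
\mathcal N(t):=\{\be\mid\be^\top(\bp-\br(t))\ge0\ \ \forall\bp\in\cO\}.
\]
These sets are compact, and nonempty by the separation theorem. We claim that $\mathcal N(t_1)\subset\mathcal N(t_0)$ for finite times $t_0\le t_1\le\tau$.

Let $\be\in\mathcal N(t_1)$, so that $\ell(\be)$ is finite. Put $z(t)=\be^\top\br(t)-\ell(\be)$ and $M=\max_{[0,t_1]}\|\dot\br\|/\delta$. For $t<t_1$, (\ref{eq.course}) gives $z(t)+\lambda\dot z(t)>0$ with $\lambda\|\dot\br(t)\|\ge\delta$. Therefore $\dot z\ge-Mz$ wherever $z>0$. If $z(t_0)>0$, it follows that $z(t_1)\ge z(t_0)\exp(-M(t_1-t_0))>0$, contrary to $\be\in\mathcal N(t_1)$. This proves the claim.

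If $\tau=\infty$, take $\be$ in the intersection of the nested sets $\mathcal N(t)$. If $\tau<\infty$, the convex set $\{\br(\tau)+\lambda\dot\br(\tau)\mid\lambda\ge0\}$ misses $\cO$. Separating the two gives $\be\in\mathcal N(\tau)$ with $\be^\top\dot\br(\tau)\le0$, and the claim gives $\be\in\mathcal N(t)$ for all $t\le\tau$.

In the general case, let $\cO_j$ be the set of points at distance more than $1/j$ from $\R^n\setminus\cO$. These sets are open and convex, increase to $\cO$, and are at distance at least $1/j$ from the curve. For large $j$, the first case provides $(\be_j,\tau_j)$ for $\cO_j$. Pass to a subsequence that converges to $(\be,\tau)$ with $\tau\in[0,\infty]$. For $\bp\in\cO$ and finite $t\le\tau$, we have
$\be_j^\top\br(\min\{t,\tau_j\})\le\be_j^\top\bp$
for large $j$, and hence $\be^\top\br(t)\le\be^\top\bp$. If $\tau<\infty$, continuity of $\dot\br$ gives $\be^\top\dot\br(\tau)\le0$.
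\end{pf}

For $\bx\in\cD$, define the \textit{evasion distance} in direction $\be$ as
\begin{equation}\label{eq.Delta}
\Delta(\be,\bx):=\min\ \sup_{t\ge0}\ \be^\top(\br(t)-\br)\in[0,\infty],
\end{equation}
where the minimum is over admissible trajectories from $\bx$. It accounts for the RD1 and input constraints and does not involve the obstacle. The obstacle enters only through $\ell$ in
\begin{equation}\label{eq.H}
H(\bx):=\min_{\|\be\|=1}\big[\be^\top\br+\Delta(\be,\bx)-\ell(\be)\big].
\end{equation}
Both minima are attained, possibly with value $+\infty$. Indeed, the supremum in (\ref{eq.Delta}) is jointly lower semicontinuous in $\be$ and the trajectory, $-\ell$ is lower semicontinuous, and both variables range over nonempty compact sets.

\begin{theorem}\label{thm.main}
Let (\ref{eq.growth}) and Assumptions~\ref{ass.authority} and~\ref{ass.convex} hold.

\smallskip
\noindent\textup{(a)} The maximal invariant set is
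\begin{equation}\label{eq.formula}
\cS^*=\{\bx\in\cD\mid H(\bx)\le0\}.
\end{equation}
A possibly discontinuous feedback with values in $\cU$ renders this set forward invariant. From any other state, every input violates a constraint.

\smallskip
\noindent\textup{(b)} If (\ref{eq.affine}) and (\ref{eq.theta}) hold, then $\cS^*_\theta\subset\cS_{\cW_0}\subset\cS^*$. In particular, for a decoupled system,
\begin{equation}\label{eq.vertex}
\cS^*=\textstyle\bigcup_{\bw\in\cW_0}\cS_\bw .
\end{equation}

\noindent\textup{(c)} For every $m\ge1$, there is a decoupled system with $c=0$ and a spherical obstacle that has the following property. If $N$ continuous feedbacks are given, and from every point of $\cS^*$ one of them generates a safe trajectory, then $N\ge2^m$.
\end{theorem}
\begin{pf}
(a) Suppose that $H(\bx)\le0$. Take a minimizer $\be$ in (\ref{eq.H}) and a trajectory attaining $\Delta(\be,\bx)$. This trajectory satisfies
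\begin{equation}\label{eq.halfspace}
\be^\top\br(t)\le\ell(\be)\quad\forall t\ge0,
\end{equation}
so it is safe.

Conversely, take a safe trajectory from $\bx$. Its position is $\mathcal C^1$, so Lemma~\ref{lem.separation} provides $(\be,\tau)$. If $\tau<\infty$, replace the input after $\tau$ by the holding input. Then $\bv$ and $\dot\br=f_\br(\bv)$ are constant after $\tau$, with $\be^\top\dot\br\le0$. In either case, the resulting \textit{truncated trajectory} is admissible and satisfies (\ref{eq.halfspace}). Hence $\be^\top\br+\Delta(\be,\bx)\le\ell(\be)$, which proves (\ref{eq.formula}). The remaining assertions follow from Lemma~\ref{lem.feedback} and the definition of $\cS^*$.

(b) The $\theta$-scaled system satisfies the hypotheses of (a). From $\bx\in\cS^*_\theta$, it therefore has an admissible trajectory that satisfies (\ref{eq.halfspace}) for some $\be$. By Lemma~\ref{lem.dominance}, a vertex maneuver of the original system also satisfies (\ref{eq.halfspace}). Thus $\bx\in\cS_{\cW_0}$. The other inclusion is Lemma~\ref{lem.maneuver}.

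(c) Let $\br=(r_0,\dots,r_m)$ and
\[
\dot r_0=1,\qquad\dot r_i=v_i,\qquad\dot v_i=u_i\in[-1,1],
\]
and let $\cO$ be the open unit ball, so that $\ell\equiv-1$. For $\bs\in\{-1,1\}^m$, $d\ge0$, and $0<\varepsilon<1/\sqrt m$, let $\bx^\bs$ be the state with $\br=(-d,\varepsilon\bs)$ and $\bv=0$. Write $\be=(e_0,\be')$. Every trajectory from $\bx^\bs$ satisfies
\begin{equation}\label{eq.example}
\be^\top(\br(t)-\br)=e_0t+\int_0^t(t-t')\,\be'^\top\bu(t')\,dt'.
\end{equation}
Hence $\Delta=e_0^2/(2\|\be'\|_1)$ if $e_0>0$, read as $\infty$ when $\be'=0$, and $\Delta=0$ if $e_0\le0$. The value $H(\bx^\bs)$ is the minimum of
\[
\Phi(\be):=1-de_0+\varepsilon\bs^\top\be'+\Delta .
\]
It is independent of $\bs$ by symmetry, and 1-Lipschitz in $d$. It is positive at $d=0$. At $d=2$, the choice $e_0=1/\sqrt2$, $\be'=-\bs/\sqrt{2m}$ gives $\Phi\le1-\sqrt2+1/\sqrt{8m}<0$. Fix $d=d_\varepsilon\in(0,2)$ such that $H(\bx^\bs)=0$ for all $\bs$.

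Take any safe trajectory from $\bx^\bs$, with $(\be,\tau)$ as in (a). Then $\Phi(\be)\le0$, so $\be$ is a minimizer and $\Phi(\be)=0$. We have $e_0>0$, since otherwise $\Phi\ge1-\varepsilon\sqrt m>0$. Finiteness of $\Delta$ then gives $\be'\ne0$. Among vectors of the same length as $\be'$, the positive multiple of $-\bs$ uniquely minimizes $\bs^\top\be'$ and also maximizes $\|\be'\|_1$. Thus $\be'$ is a positive multiple of $-\bs$.

Now apply (\ref{eq.example}) to the truncated trajectory at $t^*=e_0/\|\be'\|_1$. By (\ref{eq.halfspace}) and $\Phi(\be)=0$, the left side is at most $\Delta$. The right side is at least $\Delta$, with equality only if $\bu=\bs$ almost everywhere on $[0,t^*]$. Moreover, $\tau>0$ because $\be^\top\dot\br(0)=e_0>0$. The original input therefore equals $\bs$ almost everywhere on an initial interval. Consequently, a continuous feedback that generates a safe trajectory from $\bx^\bs$ takes the value $\bs$ at $\bx^\bs$.

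Finally, choose $\varepsilon_j\to0$ such that $d_{\varepsilon_j}$ converges. All $2^m$ sequences of states $\bx^\bs$ converge to one state $\bx^\circ$. For each $\bs$, one of the $N$ feedbacks is safe from infinitely many terms of the corresponding sequence, so its value at $\bx^\circ$ is $\bs$. Distinct $\bs$ thus require distinct feedbacks.
\end{pf}

When $c=0$, the vertex maneuvers are constant inputs. The smallest number of continuous maneuvers in (c) is therefore exactly $2^m$. In particular, no redesign of the single maneuver in Theorem~\ref{thm.source} can attain $\cS^*$ in general.

\begin{remark}\label{rem.needed}
Both parts of Assumption~\ref{ass.convex} are needed. For any nonconvex $\cO$, take $\bp,\bp'\in\cO$ and a point $\br\notin\cO$ between them, and let $\dot\br=(\bp'-\bp)v$, $\dot v=u\in[-1,1]$, $c=0$. The state $(\br,0)$ is safe under $u=0$. However, both vertex maneuvers collide, and $H>0$ there. Thus (\ref{eq.vertex}) holds for all decoupled systems if and only if $\cO$ is convex.

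Next, let $\dot\br=(1,v-r_1)$, $\dot v=u\in[-1,1]$, $v\in[-1,0]$, and $\cO=\{r_2<-r_1^2/2\}$, which is convex. The origin is safe under $u=0$. Every admissible trajectory from it has $r_1=t$ and $r_2\le-t^2/2$, while $\ell(\be)$ is finite only if $e_2<0$. Hence $H=\infty$ at the origin, and (\ref{eq.formula}) fails.
\end{remark}

The vertex maneuvers are discontinuous at the RD1 bounds, whereas \cite{breeden,oh} require differentiability. A hyperbolic tangent, as used in \cite{oh}, restores it at a small cost. For $\bw\in\cW_0$, let $s_i$ be $+$ if $w_i=v_i^{\max}$ and $-$ otherwise. Given $k>0$, replace $u_i^\bw$ for $i\in[c]$ by
\begin{equation}\label{eq.smooth}
u_i^0+(u_i^{s_i}-u_i^0)\tanh\big(k s_i(w_i-v_i)\big).
\end{equation}
This law is as smooth as $f_i$ and $g_i$, and it satisfies the input constraints on $\cD$.

\begin{proposition}\label{prop.smooth}
In the setting of Theorem~\ref{thm.main}, let the system be decoupled. For $i\in[c]$, let $\underline a_i>0$ be the least value of $a_i^+$ and $a_i^-$ on $[v_i^{\min},v_i^{\max}]$, and put
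\[
\varepsilon_k:=\frac{\pi^2}{12k^2}\sum_{i=1}^c\frac{\|\bb_i\|}{\underline a_i}.
\]
If an admissible trajectory from $\bx$ avoids $\cO+\{\bp\mid\|\bp\|\le\varepsilon_k\}$, then one of the maneuvers (\ref{eq.smooth}) is safe from $\bx$.
\end{proposition}
\begin{pf}
Enlarging the obstacle lowers $\ell$ by $\varepsilon_k$. Theorem~\ref{thm.main}(a) and Lemma~\ref{lem.dominance} give $\be$ and $\bw\in\cW_0$ with $\be^\top\br^\bw(t)\le\ell(\be)-\varepsilon_k$ for all $t$.

Fix $i\in[c]$. Let $y$ and $y_k$ be the gaps $|w_i-v_i|$ under (\ref{eq.maneuver}) and (\ref{eq.smooth}), and let $a(y)$ be the rate $a_i^{s_i}$ at gap $y$. Then $\dot y=-a(y)$ until $y=0$, and $\dot y_k=-a(y_k)\tanh(ky_k)$. Hence $y(0)\ge y_k\ge y\ge0$, so the smooth trajectory is admissible. Changing variables in each of the two time integrals gives
\begin{align*}
\int_0^\infty(y_k-y)\,dt&=\int_0^{y(0)}\frac{z(\coth kz-1)}{a(z)}\,dz\\
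&\le\frac1{\underline a_i}\int_0^\infty\frac{2z\,dz}{\exp(2kz)-1}=\frac{\pi^2}{12k^2\underline a_i}.
\end{align*}
The channels $i>c$ are unchanged. By (\ref{eq.affine}), the two positions differ by at most $\varepsilon_k$ at all times, so the smooth trajectory satisfies (\ref{eq.halfspace}).
\end{pf}

\subsection{Safety-Critical One-Step MPC}
Fix a set $\cW$ of targets and a sampling period $T>0$. A \textit{candidate} $\mu$ is either a constant input in $\cU$ or a maneuver $\bu^\bw$ with $\bw\in\cW$. Let $\bx^\mu$ be its trajectory from the sampled state $\bx_t$. Given a desired input $\hat\bu_t$ and a positive definite matrix $R$, the controller applies for one period a candidate obtained from
\begin{subequations}\label{eq.mpc}
\begin{align}
\underset{\mu}{\text{minimize}}\quad&\|\mu(\bx_t)-\hat\bu_t\|_R^2\\
\text{s.t.}\quad&\bx^\mu(t')\in\cS\quad\forall t'\in[0,T],\\
&\bx^\mu(T)\in\cS_\cW .
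\end{align}
\end{subequations}
This is the architecture of model predictive shielding, reviewed in \cite{kim}. Theorem~\ref{thm.main} adds that it can be made to reject nothing unnecessarily.

\begin{proposition}
For every $T>0$, (\ref{eq.mpc}) is feasible on $\cS_\cW$. Any sequence of feasible choices preserves feasibility and keeps the state in $\cS$, also between samples. If $\cS_\cW=\cS^*$, as in (\ref{eq.vertex}), then a candidate is rejected only if no safe trajectory begins with that candidate applied on $[0,T]$.
\end{proposition}
\begin{pf}
If $\bx_t\in\cS_\bw$ with $\bw\in\cW$, then $\mu=\bu^\bw$ is feasible by Lemma~\ref{lem.maneuver}. The second assertion follows by induction from the two constraints. If $\cS_\cW=\cS^*$, a rejected candidate either leaves $\cS$ during the period or ends outside $\cS^*$.
\end{pf}

For a decoupled system with $c=m$, each vertex maneuver reaches its target in bounded time and then moves along a ray. The terminal constraint then amounts to at most $2^m$ finite rollouts, each followed by a test of whether a ray meets $\cO$.

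\section{Application to Fixed-Wing UAV}
The position rate of the UAV is not affine, and its channels are coupled. We therefore use Theorem~\ref{thm.main}(a) and analyze the evasion distance directly.

\subsection{Dynamical Model and Constraints}
The model of \cite{oh} has position $\bP\in\R^3$, speed $V$, flight path angle $\gamma$, and heading $\psi$:
\begin{equation}\label{eq.uav}
\begin{gathered}
\dot\bP=V\bT,\quad\bT=(\cos\gamma\cos\psi,\ \cos\gamma\sin\psi,\ \sin\gamma),\\
\dot V=u_V,\quad\dot\gamma=\frac{u_\gamma-g_0\cos\gamma}{V},\quad\dot\psi=\frac{u_\psi}{V\cos\gamma},
\end{gathered}
\end{equation}
where $g_0$ is the gravitational acceleration. The RD1 constraints are $0<V^{\min}\le V\le V^{\max}$ and $\gamma^{\min}\le\gamma\le\gamma^{\max}$, with
$\bar\gamma:=\max\{|\gamma^{\min}|,|\gamma^{\max}|\}<\pi/2$.
The heading $\psi\in\R$ is free. We impose Assumption~\ref{ass.authority} and take symmetric turn limits, $|u_\psi|\le\bar u$. The obstacle is any nonempty open convex set, so (\ref{eq.growth}) and Assumption~\ref{ass.convex} hold. We use the targets
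\[
\cW_1:=\{V^{\min}\}\times\{\gamma^{\min},\gamma^{\max}\}\times\R .
\]
Each of these maneuvers brakes, climbs or dives, and turns to a chosen heading, all at full authority.

\subsection{Analytical Results}
Fix a state $\bx$ with RD1 states $(V_0,\gamma_0,\psi_0)$. Write
$\be=(\cos\beta\cos\chi,\cos\beta\sin\chi,\sin\beta)$
with $|\beta|\le\pi/2$ and $\phi_0:=|\psi_0-\chi|\le\pi$. A \textit{pitch program} is a locally absolutely continuous function $\gamma:[0,\infty)\to[\gamma^{\min},\gamma^{\max}]$ with $\gamma(0)=\gamma_0$ and $\gamma'+g_0\cos\gamma\in[u_\gamma^{\min},u_\gamma^{\max}]$ almost everywhere. For such a program, define
\begin{align*}
\underline V(\sigma)&:=\max\{V^{\min},\,V_0\exp(u_V^{\min}\sigma)\},\\
\phi_\gamma(\sigma)&:=\min\Big\{\pi,\ \phi_0+\bar u\int_0^\sigma\sec\gamma\,d\sigma'\Big\},\\
L_\gamma&:=\cos\beta\cos\gamma\cos\phi_\gamma+\sin\beta\sin\gamma,\\
J(\gamma)&:=\int_0^\infty\underline V^2\,(L_\gamma)_+\,d\sigma .
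\end{align*}

\begin{theorem}\label{thm.uav}
For the UAV and the constraints above, the following hold.

\smallskip
\noindent\textup{(a)} The set $\cS^*$ is given by (\ref{eq.formula}) with $\Delta(\be,\bx)=\inf_\gamma J(\gamma)$, the infimum being over pitch programs.

\smallskip
\noindent\textup{(b)} For each $\be$ and $\bx$, some $\bw\in\cW_1$ satisfies
\begin{equation}\label{eq.ratio}
\sup_{t\ge0}\be^\top(\bP^\bw(t)-\bP)\le\sec^2\bar\gamma\ \Delta(\be,\bx).
\end{equation}
Consequently, $\cS^*_{\theta}\subset\cS_{\cW_1}\subset\cS^*$ with $\theta=\cos^2\bar\gamma$.

\smallskip
\noindent\textup{(c)} In level flight, $\gamma^{\min}=\gamma^{\max}=0$, a state belongs to $\cS^*$ if and only if one of the two maneuvers with targets $(V^{\min},0,\psi_0\pm\pi/2)$ is safe from it.
\end{theorem}
\begin{pf}
(a) Along an admissible trajectory, use the variable $\sigma=\int_0^t dt'/V$, which ranges over $[0,\infty)$. Then (\ref{eq.uav}) becomes
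\begin{gather*}
\bP'=V^2\bT,\qquad V'=Vu_V,\\
\gamma'=u_\gamma-g_0\cos\gamma,\qquad\psi'=u_\psi\sec\gamma .
\end{gather*}
Thus $\gamma$ is a pitch program and $V\ge\underline V$. The angular distance between $\psi$ and $\chi$ is at most $\phi_\gamma$, so $\be^\top\bT\ge L_\gamma$.

Let $\sigma_1\in[0,\infty]$ be the first value at which $L_\gamma\le0$, and let $\tilde\gamma$ equal $\gamma$ up to $\sigma_1$ and be constant afterward. This is a pitch program by Assumption~\ref{ass.authority}. Since $\phi_{\tilde\gamma}$ is nondecreasing with values in $[0,\pi]$, we have $L_{\tilde\gamma}\le0$ after $\sigma_1$. Hence
\[
\sup_\sigma\be^\top(\bP(\sigma)-\bP)\ge\int_0^{\sigma_1}\underline V^2L_\gamma\,d\sigma=J(\tilde\gamma),
\]
and $\Delta\ge\inf J$.

Conversely, follow a given pitch program while braking fully to $V^{\min}$. At the same time, turn fully to the heading $\chi+\pi$ if $\psi_0\ge\chi$, or to $\chi-\pi$ otherwise, and then hold it. This gives $V=\underline V$ and $\be^\top\bT=L_\gamma$, so the displacement along $\be$ never exceeds $J(\gamma)$. Thus $\Delta=\inf J$, and Theorem~\ref{thm.main}(a) applies.

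(b) Let $\hat\gamma$ be the program that moves at full authority to $\gamma^{\min}$ if $\beta\ge0$, or to $\gamma^{\max}$ if $\beta<0$, and stays there. For $\hat\gamma$, the trajectory just constructed is that of a target $\bw\in\cW_1$. The function
\[
G(\sigma):=\cos\beta\cos\big(\min\{\pi,\phi_0+\bar u\sigma\}\big)+\sin\beta\tan\hat\gamma(\sigma)
\]
is a sum of two nonincreasing terms. Since $\sec\hat\gamma\ge1$, we have $L_{\hat\gamma}\sec\hat\gamma\le G$, and so $(L_{\hat\gamma})_+\le G_+$.

Put $\kappa=\cos\bar\gamma$. For any pitch program, scalar comparison and monotonicity give
\[
\sin\beta\tan\gamma(\sigma)\ge\sin\beta\tan\hat\gamma(\sigma)\ge\sin\beta\tan\hat\gamma(\sigma/\kappa).
\]
Also, $\phi_\gamma(\sigma)\le\min\{\pi,\phi_0+\bar u\sigma/\kappa\}$. Therefore $L_\gamma(\sigma)\sec\gamma(\sigma)\ge G(\sigma/\kappa)$, and
\begin{align*}
J(\gamma)&\ge\kappa\int_0^\infty\underline V(\sigma)^2G(\sigma/\kappa)_+\,d\sigma\\
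&=\kappa^2\int_0^\infty\underline V(\kappa\sigma)^2G(\sigma)_+\,d\sigma\ge\kappa^2J(\hat\gamma).
\end{align*}
The last step uses that $\underline V$ is nonincreasing. Together with (a), this proves (\ref{eq.ratio}).

A trajectory $(\bP(t),\bv(t))$ is admissible for the $\theta$-scaled UAV if and only if
$\big(\bP(0)+\theta(\bP(t/\theta)-\bP(0)),\ \bv(t/\theta)\big)$
is admissible for (\ref{eq.uav}). The scaled UAV thus has evasion distance $\Delta/\theta$. If $\bx\in\cS^*_\theta$ with $\theta=\kappa^2$, Theorem~\ref{thm.main}(a) gives $\be$ with $\be^\top\bP+\Delta(\be,\bx)/\kappa^2\le\ell(\be)$. By (\ref{eq.ratio}), $\bx\in\cS_{\cW_1}$.

(c) The only pitch program is $\gamma\equiv0$, so $\Delta=J(0)$. Let $\bx\in\cS^*$ and let $\be$ minimize (\ref{eq.H}). The one of the two maneuvers that turns away from $\chi$ has $V=\underline V$ and
\[
\be^\top\bT=\cos\beta\cos\big(\phi_0+\min\{\bar u\sigma,\pi/2\}\big).
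\]
This equals $L_0$ while $\phi_0+\bar u\sigma<\pi/2$. At all other values of $\sigma$, the angle lies in $[\pi/2,3\pi/2]$, so $\be^\top\bT\le0$. The displacement along $\be$ is thus at most $J(0)$, and the maneuver is safe. The converse is immediate.
\end{pf}

For $\bar\gamma=15^\circ$, the explicit maneuvers need at most $7.2\%$ more room in any direction than the best possible input, for all speed limits. The set of Theorem~\ref{thm.source} admits no guarantee of this kind.

\begin{proposition}\label{prop.gap}
Let $\cO$ be a ball and $\gamma^{\min}<0<\gamma^{\max}$. There is $\rho<\infty$ such that $\cS_{\cW_1}$ contains every state of $\cD$ at distance at least $\rho$ from $\cO$. For every choice of gains in \cite{oh}, $\cS_u$ omits a state of $\cD$ at each positive distance from $\cO$. In particular, $\cS_u$ contains $\cS^*_\theta$ for no $\theta>0$.
\end{proposition}
\begin{pf}
By Assumption~\ref{ass.authority} and compactness, there is $\bar\sigma\in(0,\infty)$, independent of $\be$ and $\bx$, after which $\hat\gamma$ has reached its target and $\phi_{\hat\gamma}=\pi$. From then on, $L_{\hat\gamma}\le0$. Since $L_{\hat\gamma}\le1$ always, $J(\hat\gamma)\le\rho:=(V^{\max})^2\bar\sigma$. If $\be$ points from $\bP$ to the center of $\cO$, then $\ell(\be)-\be^\top\bP$ is the distance to $\cO$. This proves the first assertion.

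For the second, let $\gamma_0$ be the midpoint of its interval and let $\bT$ point at the center $\bP_{obs}$ of the ball. The constraint function of \cite{oh} has $\dot h_\br=2V(\bP_{obs}-\bP)^\top\bT$. Both $\partial_\gamma\bT$ and $\partial_\psi\bT$ are orthogonal to $\bT$, so $d_\gamma=d_\psi=0$ along the straight flight toward the center. There $\bu^*$ gives $\dot\gamma=\dot\psi=0$ (Section~\ref{sec.issues}). By uniqueness, its trajectory follows this line with $V\ge V^{\min}>0$ and enters $\cO$.

The last assertion follows by applying the first to the $\theta$-scaled UAV.
\end{pf}

\section{Conclusion}
For one convex obstacle and a position rate that does not depend on the position, we replaced the ultimate invariant set of \cite{oh} by the maximal one, under the same authority assumptions and a linear growth bound. For decoupled systems, $2^m$ vertex maneuvers attain this set, fewer continuous maneuvers may fail to do so, and smoothing with gain $k$ costs a clearance of order $k^{-2}$. For the fixed-wing UAV with symmetric turn limits, two maneuvers are exact in level flight. In three dimensions, the exact formula still contains an optimization over the pitch program, and our explicit maneuvers are proved optimal only up to the factor $\sec^2\bar\gamma$. We have not treated several obstacles or disturbances, and we report no simulations.

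\end{document}
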